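# The Critical Growth Exponent for $L^1$-Consistent Hazard Regression over Vapnik–Červonenkis Sieves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study maximum likelihood estimation of a bounded conditional log-hazard function under conditionally independent right censoring. The sieve consists of linear combinations of $K_n\uparrow\infty$ functions, with weights bounded by $\beta_n\uparrow\infty$, from a $[0,1]$-valued class of VC-dimension at most $d$ with dense span, where $d\ge2$. Döhler proved consistency in the censoring-weighted $L^1$-norm under a condition that forces $\beta_nK_n=O(\log n)$. We show that $\beta_nK_n^{3/2-1/(2d)}\log^2n=o(n)$ suffices. Conversely, for any sequences with $\beta_nK_n^{3/2-1/(2d)}\neq o(n)$ we construct a class of dimension at most $d$ for which every maximum likelihood estimator is inconsistent, although the true hazard is constant. The exponent is therefore sharp in the worst case for every $d\ge2$.

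## 1 Introduction

This paper determines, up to a logarithmic factor, how fast the sieves of Döhler [D] may grow if the maximum likelihood estimator of a log-hazard function is to remain $L^1$-consistent for all classes of basis functions of a given dimension.

Let $T\ge0$ be a survival time, $C$ a censoring time with values in $\mathcal T=[0,1]$, and $X$ a covariate with values in $\mathcal X=[0,1]^k$, $k\ge1$. One observes $n$ independent copies $(Y_i,\delta_i,X_i)$ of
$$Y=T\wedge C,\qquad \delta=1_{\{T\le C\}},\qquad X.$$
Given $X$, the survival time has a hazard function $\lambda_0$. The target is $\alpha_0=\log\lambda_0$ on $\mathcal Z=\mathcal T\times\mathcal X$.

In [D] the likelihood is maximized over combinations of $K_n$ members of a VC-class with weights bounded by $\beta_n$. Theorem 9 of [D] gives $L^1$-consistency for continuous $\alpha_0$ if
$$K_n\exp(3\beta_nK_n)=O(n^{1/4}).$$
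This requires $\beta_nK_n\le\frac1{12}\log n+O(1)$. The exponential enters because the theorem is deduced from a uniform law of large numbers for the likelihood.

We show that for bounded $\alpha_0$ and classes of dimension $d\ge2$ the quantity that matters is
$$\beta_nK_n^{\gamma}/n,\qquad \gamma=\gamma(d):=\frac32-\frac1{2d}.$$
Consistency holds if this quantity is $o(1/\log^2n)$. If it does not tend to zero, consistency fails for a suitable class.

The reason for the failure is as follows. A class of dimension $d$ may contain the hyperplanes of a finite affine space. With $K$ of these one can prescribe arbitrary values of order $\beta K^{\gamma-1}$ on a number of cells proportional to $K$. If each cell has probability about $1/n$, a fixed fraction of the cells contains no failure, and there the likelihood pushes the estimator as far down as it can go. The upper bound shows that no class does much worse.

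The closest earlier work is [D], together with the spline theory of [KST] and the extensions to complexity regularization and general censoring in [DR1], [DR2]. Recent convergence rates for log-hazards, such as those of [BG] and [MGLR], concern uniformly bounded classes. Likelihood theory in the Hellinger distance ([WS], and recently [K], [YT]) allows the fitted density or intensity to approach zero, but this distance does not control the $L^1$-error of the logarithm. We know of no earlier polynomial growth condition for this error over general VC-sieves, and of no matching example.

We keep the two distributional assumptions of [D].

**Condition 1**
*Given $X$, the variables $T$ and $C$ are independent.*

**Condition 2**
*$|\alpha_0|\le M$ on $\mathcal Z$ for some $M<\infty$.*

The log-likelihood and its mean are
$$L_n(\alpha)=\sum_{i=1}^n\Big[\delta_i\alpha(Y_i,X_i)-\int_0^{Y_i}e^{\alpha(t,X_i)}dt\Big],\qquad \Lambda(\alpha)=\mathbb EL_1(\alpha).$$
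As in [D], errors are measured with
$$\mu(A):=\int_A\overline{F_C}\,dP^{(T,X)}=P\big(\delta=1,\ (Y,X)\in A\big),$$
where $\overline{F_C}$ is the conditional survival function of $C$. We write $\mu f$ for $\int f\,d\mu$ and put
$$G(y)=e^y-1-y,\qquad \rho(y)=\min\{y^2,|y|\},\qquad R(\alpha)=\mu\,\rho(\alpha-\alpha_0).$$

**Lemma 1**
*Under Conditions 1 and 2, for bounded measurable $\alpha$:*

a) $\Lambda(\alpha_0)-\Lambda(\alpha)=\mu\,G(\alpha-\alpha_0)$;

b) $\rho\le3G$;

c) $R(\alpha)\le\mu|\alpha-\alpha_0|\le R(\alpha)+\sqrt{R(\alpha)}$.

**Proof** Part a) is [D, Lemma 1]. The function $G(y)/y^2$ is increasing, and $G(y)/|y|$ increases with $|y|$ on each half-line. Hence $G\ge G(-1)\rho=\rho/e$. Part c) follows from $\rho(y)\le|y|\le\rho(y)+\sqrt{\rho(y)}$, Jensen's inequality and $\mu(\mathcal Z)\le1$. □

## 2 Consistency and Inconsistency of Sieve Estimators

The *dimension* of a class $\mathcal F_0$ is the largest number of points of $\mathcal Z\times\mathbb R$ shattered by the subgraphs $\{(z,t):t<f(z)\}$, $f\in\mathcal F_0$. It is one less than the VC-index used in [D]. We make the usual measurability assumption that $\mathcal F_0$ is countable or is parametrized in a jointly measurable way by a Borel subset of a Euclidean space.

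**Condition 3**
*$\mathcal F_0$ is a class of functions $\mathcal Z\to[0,1]$ of finite dimension. Every continuous function on $\mathcal Z$ is a uniform limit of elements of its linear span $\mathcal F$.*

**Definition 4**
*Let*
$$\mathcal F(\beta,K)=\Big\{\sum_{j=1}^Kc_jf_j\ \Big|\ f_j\in\mathcal F_0,\ |c_j|\le\beta\Big\}.$$
*For a number $\eta\ge0$, an $\eta$-maximum likelihood estimator is an estimator $\hat\alpha\in\mathcal F(\beta,K)$ with $L_n(\hat\alpha)\ge\sup_{\mathcal F(\beta,K)}L_n-n\eta$. For $\eta=0$ we speak of a maximum likelihood estimator.*

Throughout, $d\ge2$ is an integer and $p:=2d/(d+1)$. Thus $p>1$ and $\gamma=2-1/p\ge5/4$.

**Theorem 5 (Consistency with respect to the $L^1$-error)**
*Let $\mathcal F_0$ satisfy Condition 3 and have dimension at most $d$. Let $\beta_n\uparrow\infty$, $K_n\uparrow\infty$, $\eta_n\to0$ and*
$$\beta_nK_n^{\gamma}\log^2n=o(n).$$
*Then under Conditions 1 and 2 any $\eta_n$-maximum likelihood estimators $\hat\alpha_n\in\mathcal F(\beta_n,K_n)$ satisfy*
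$$\int_{\mathcal Z}\overline{F_C}\,|\hat\alpha_n-\alpha_0|\,dP^{(T,X)}\longrightarrow0\qquad\text{a.s.}$$

**Theorem 6 (Lower bound)**
*Let $X$ be uniform on $\mathcal X$, let $T$ be standard exponential and independent of $X$, and let $C\equiv1$, so that $\alpha_0=0$. Let $\beta_n\uparrow\infty$, $K_n\uparrow\infty$, and let $I\subset\mathbb N$ be infinite. Then there are a countable class $\mathcal F_0$ of dimension at most $d$ satisfying Condition 3, and $n_1<n_2<\dots$ in $I$, with the following properties.*

a) *$L_n$ attains its maximum over $\mathcal F(\beta_n,K_n)$ for every $n$ and every sample.*

b) *Almost surely, for all large $j$ and $n=n_j$, every maximizer $\hat\alpha_n$ satisfies*
$$\int_{\mathcal Z}\overline{F_C}\,|\hat\alpha_n|\,dP^{(T,X)}\ \ge\ R(\hat\alpha_n)\ \ge\ c(d)\min\Big\{\frac{\beta_nK_n^\gamma}{n},\ \beta_n\Big\},$$
*where $c(d)>0$ depends only on $d$.*

Thus if $\beta_nK_n^\gamma\ne o(n)$, consistency can fail even in probability. If $\beta_nK_n^\gamma/n$ is unbounded, so can the error be. For polynomial growth the two theorems leave no gap.

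**Corollary 7**
*Let $K_n\asymp n^a$ and $\beta_n\asymp n^b$ be nondecreasing, with $a,b>0$. Maximum likelihood estimators are $L^1(\mu)$-consistent for all distributions satisfying Conditions 1 and 2*

a) *and all classes of dimension at most $d$ satisfying Condition 3, if and only if $b+\big(\frac32-\frac1{2d}\big)a<1$;*

b) *and all classes satisfying Condition 3, if and only if $b+\frac32a\le1$.*

**Proof** Part a) combines Theorems 5 and 6. The inequality in a) holds for all $d\ge2$ exactly when the one in b) does. □

There is also a finite-sample version of Theorem 5. From now on
$$r_n:=\frac{\beta K^\gamma\log^2n}{n}.$$

**Theorem 8 (Oracle inequality)**
*Let $\mathcal F_0$ be a class of $[0,1]$-valued functions of dimension at most $d$. Let $n\ge3$, $\beta\ge1$ and $\beta K\le n$. Under Conditions 1 and 2 every $\eta$-maximum likelihood estimator satisfies*
$$\mathbb E R(\hat\alpha)\le7\inf_{\alpha\in\mathcal F(\beta,K)}\big[\Lambda(\alpha_0)-\Lambda(\alpha)\big]+7\eta+C(d,M)\,r_n .$$

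The infimum vanishes in the example of Theorem 6. Hence, in the range $K^\gamma\le n$, the last term is optimal up to the factor $\log^2n$.

**Remark 9**
The neural networks and radial basis function networks of [D] satisfy Condition 3 by [D, Remark 6]. For them Theorem 5 allows, for example, $K_n=\lfloor n^{2/3}\rfloor$ and $\beta_n=\log n$. The class in Theorem 6 is constructed from the given sequences, and we do not claim that $\gamma$ is optimal for these particular networks. We also leave open how much of the factor $\log^2n$ is needed. Nothing is asserted about the $\Lambda$-error of $\hat\alpha_n$, which is the subject of [D, Theorem 8].

### 2.1 Proof of Theorems 5 and 8

Put
$$\ell_n(\alpha)=\frac{L_n(\alpha)-L_n(\alpha_0)}n,\qquad \Delta_n=\sup_{\alpha\in\mathcal F(\beta,K)}\Big\{\ell_n(\alpha)+\tfrac17R(\alpha)\Big\}.$$
For every $\alpha\in\mathcal F(\beta,K)$,
$$\tfrac17R(\hat\alpha)\le\Delta_n-\ell_n(\hat\alpha)\le\Delta_n-\ell_n(\alpha)+\eta.\tag{1}$$
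Proposition 10 below gives $\mathbb E\Delta_n\le C(d,M)r_n$. Taking expectations in (1) proves Theorem 8.

In the setting of Theorem 5, Proposition 10 applies for all large $n$. With Markov's inequality and the Borel–Cantelli lemma it gives $\limsup\Delta_n\le0$ a.s. A fixed $\alpha\in\mathcal F$ belongs to $\mathcal F(\beta_n,K_n)$ for large $n$. By (1) and the strong law of large numbers,
$$\limsup_nR(\hat\alpha_n)\le7\mu\,G(\alpha-\alpha_0)\qquad\text{a.s.}$$
By Lusin's theorem and Condition 3, some sequence in $\mathcal F$ is bounded by $M+1$ and converges to $\alpha_0$ in $\mu$-measure. Along it the right-hand side tends to $0$. Lemma 1c) completes the proof. □

## 3 A one-sided uniform bound for the log-likelihood functional

The following bound takes the place of the uniform law of large numbers in [D].

**Proposition 10**
*Under the assumptions of Theorem 8,*
$$\mathbb E\big(\Delta_n-C(d,M)r_n\big)_+\le C(d,M)\,n^{-5}.$$

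In this section these assumptions are in force, $B:=\beta K$, and $g:=\alpha-\alpha_0$ for $\alpha\in\mathcal F(\beta,K)$. Note that $K\le B\le n$ and $|g|\le B+M$.

The idea is to cut $g$ into layers according to the size of its values. The layer at height $u$ costs $u$ times the entropy of the sieve at scale $u$. The largest cost occurs at $u\approx\beta K^{\gamma-1}$, which is also the depth of the cells in the counterexample.

### 3.1 Covering numbers of the sieve

We use [vdV-W, Theorem 2.6.7] in the following form. There is $A=A(d)\ge1$ such that, for all probability measures $Q$ and $0<\varepsilon\le1$,
$$N(\varepsilon,\mathcal F_0,L^2(Q))\le A\varepsilon^{-2d},\tag{2}$$
with centres in $\mathcal F_0$.

The next proof combines two known devices. One is Makovoz's refinement [Mak] of Maurey's sampling argument. The other is boosting by majority votes or medians ([F], [HKS]). The exponent $p$ is the familiar one for convex hulls [vdV-W, Theorem 2.6.9].

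**Lemma 2**
*Fix at most $n$ points of $\mathcal Z$. For $u\ge1/n$, the class $\mathcal F(\beta,K)$ has a $u$-cover in the maximum norm on these points whose cardinality has logarithm at most*
$$\mathcal E(u):=C(d)\log^2n\cdot\min\{K,\ 1+(B/u)^p\}.$$

**Proof** For $m\le3n$ let $\mathcal S_m$ be the set of sums $\sum_{j\le m}c_jf_j$ with $f_j\in\mathcal F_0$ and $\sum|c_j|\le3n$. Apply (2) to the uniform distribution on the points. This gives a cover of $\mathcal F_0$ in the maximum norm of radius $1/(12n^2)$ and cardinality at most $A(12n^{5/2})^{2d}$. Rounding the coefficients to multiples of $1/(12n^2)$ then yields a $1/(2n)$-cover $\mathcal D_m$ of $\mathcal S_m$ with
$$\log|\mathcal D_m|\le C(d)\,m\log n.$$

Let $m=\lceil C_1(1+(B/u)^p)\rceil$, where $C_1=C_1(d)\ge A$ satisfies $A^{1/d}C_1^{-2/p}\le1/16$. If $m\ge K$, the cover $\mathcal D_K$ proves the claim. So assume $m<K$.

Fix $\alpha=\sum_jc_jf_j\in\mathcal F(\beta,K)$ with $w:=\sum|c_j|>0$, and a probability measure $Q$ on the points. By (2) there are $f_j'\in\mathcal F_0$, at most $m$ of them distinct, with
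$$\|f_j-f_j'\|_{L^2(Q)}\le(A/m)^{1/(2d)}.$$
Draw $J_1,\dots,J_m$ independently with $P(J_l=j)=|c_j|/w$, and set
$$h=\sum_jc_jf'_j+\frac wm\sum_{l=1}^m\operatorname{sgn}(c_{J_l})\,(f_{J_l}-f'_{J_l}).$$
Then $h\in\mathcal S_{3m}$, $\mathbb Eh=\alpha$, and
$$\mathbb E\|h-\alpha\|^2_{L^2(Q)}\le\frac{B^2}m\Big(\frac Am\Big)^{1/d}=A^{1/d}B^2m^{-2/p}\le\frac{u^2}{16}.$$
So some $h\in\mathcal S_{3m}$ has $Q(|h-\alpha|>u/2)\le1/4$. Hence some $h\in\mathcal D_{3m}$ has $Q(|h-\alpha|>u)\le1/4$. For $w=0$ this last statement is trivial.

This holds for every $Q$. By the minimax theorem for finite games there is a distribution on $\mathcal D_{3m}$ under which $|h(z)-\alpha(z)|>u$ has probability at most $1/4$ at each of the points $z$. Draw $r$ functions independently from it, where $r$ is odd and $8\log n<r\le8\log n+2$. By Hoeffding's inequality, their median misses $\alpha(z)$ by more than $u$ with probability at most $e^{-r/8}<1/n$.

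Therefore the pointwise medians of $r$-tuples from $\mathcal D_{3m}$ form a $u$-cover. There are at most $|\mathcal D_{3m}|^r$ of them, and $m<K$. □

### 3.2 Maximal inequalities

We bound an offset Rademacher process in the sense of [LRS], with $\rho$ in place of the quadratic offset. Adjoin a point $*$ to $\mathcal Z$ and put $g(*)=0$. Let $\kappa=1/25$, and let $\psi:\mathbb R\to\mathbb R$ be any 2-Lipschitz function with $\psi(0)=0$.

**Lemma 3**
*Let $z_1,\dots,z_n\in\mathcal Z\cup\{*\}$, let $\xi_1,\dots,\xi_n$ be independent random signs, and let*
$$S=\sup_{\alpha\in\mathcal F(\beta,K)}\sum_{i=1}^n\big[\xi_i\psi(g(z_i))-\kappa\rho(g(z_i))\big].$$
*Then $\mathbb E(S-C(d,M)\,nr_n)_+\le C(d,M)\,n^{-4}$.*

**Proof** We always have $S\le2n(n+M)$, and $nr_n\ge1$. So we may assume that $n$ exceeds a constant depending on $M$, and it suffices to prove
$$P\big(S>C(d,M)nr_n\big)\le n^{-6}.$$
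Indices with $z_i=*$ contribute nothing and are dropped.

Let $\theta=\kappa/52$, and let $s_1$ be the least integer with $2^{s_1}\ge B+M$. We assume $n\ge1/\theta$ and $n\ge s_1+1$. Write $[y]_a$ for the truncation of $y$ to $[-a,a]$, and define
$$\psi_0(y)=\psi([y]_1),\qquad\psi_s(y)=\psi([y]_{2^s})-\psi([y]_{2^{s-1}})\quad(1\le s\le s_1).$$
Then $\psi(g)=\sum_{s=0}^{s_1}\psi_s(g)$, and each $\psi_s$ is 2-Lipschitz. For $s\ge1$ we have $|\psi_s|\le2^s$, and $\psi_s$ vanishes on $[-2^{s-1},2^{s-1}]$.

Put $u_0=1/n$ and $u_s=\theta2^s$ for $s\ge1$. By Lemma 2 the vectors $(g_i)=(g(z_i))$ have a $u_s$-cover $\mathcal C_s$ with $\log|\mathcal C_s|\le\mathcal E(u_s)$. For a fixed vector $v$ and $\lambda,x>0$,
$$P\Big(\sum\xi_iv_i>\frac\lambda2\sum v_i^2+\frac x\lambda\Big)\le e^{-x}.$$
Take $\lambda=\theta2^{-s}$ and $x=\mathcal E(u_s)+7\log n$. With probability at least $1-n^{-6}$, for all $s$ and all $h\in\mathcal C_s$,
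$$\sum_i\xi_i\psi_s(h_i)\le\frac{\theta2^{-s}}2\sum_i\psi_s(h_i)^2+t_s,\qquad t_s:=\frac{2^s}\theta\big(\mathcal E(u_s)+7\log n\big).\tag{3}$$
We work on this event. Fix $\alpha$, and for given $s$ choose $h\in\mathcal C_s$ with $\max_i|h_i-g_i|\le u_s$.

Let $s\ge1$. If $|g_i|\le2^{s-2}$, then $\psi_s(g_i)=\psi_s(h_i)=0$. For the other indices we use $|\psi_s(g_i)-\psi_s(h_i)|\le2\theta2^s$ and $\psi_s(h_i)^2\le4^s$. Thus (3) gives
$$\sum_i\xi_i\psi_s(g_i)\le3\theta\,2^s\,\#\{i:|g_i|>2^{s-2}\}+t_s .$$
Moreover,
$$\sum_{s\ge1}2^s1_{\{|y|>2^{s-2}\}}\le8|y|\,1_{\{|y|>1/2\}}\le16\rho(y).$$

For $s=0$ we have $|\psi_0(g_i)-\psi_0(h_i)|\le2/n$ and $\psi_0(h_i)^2\le8\rho(g_i)+8/n^2$. Hence
$$\sum_i\xi_i\psi_0(g_i)\le4\theta\sum_i\rho(g_i)+3+t_0 .$$
Summing over $s$ and using $48\theta+4\theta=\kappa$, we obtain $S\le3+\sum_st_s$.

Finally, $\sum_{s\le s_1}2^s\le4(B+M)$, so
$$\sum_st_s\le C(d)\log^2n\,\Big[B+M+\sum_{s\ge1}2^s\min\{K,(B2^{-s})^p\}\Big].$$
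Split the last sum at $2^s=BK^{-1/p}$. Since $p>1$, both parts are geometric, and each is at most $C(d)BK^{1-1/p}=C(d)\beta K^\gamma$. Together with $B+M\le(1+M)\beta K^\gamma$ this proves the lemma. □

The likelihood involves two random measures on $\mathcal Z$:
$$\mu_nf=\frac1n\sum_{i=1}^n\delta_if(Y_i,X_i),\qquad\nu_nf=\frac1n\sum_{i=1}^n\int_0^{Y_i}f(t,X_i)\lambda_0(t|X_i)\,dt .$$
By Condition 1 and Fubini's theorem both have mean $\mu$.

**Lemma 4**
*For $\zeta_n\in\{\mu_n,\nu_n\}$ let*
$$\Gamma(\zeta_n,\psi)=\sup_{\alpha\in\mathcal F(\beta,K)}\big\{(\zeta_n-\mu)\psi(g)-\kappa(\zeta_n+\mu)\rho(g)\big\}.$$
*Then $\mathbb E(\Gamma(\zeta_n,\psi)-C(d,M)r_n)_+\le C(d,M)n^{-5}$.*

**Proof** Let $Z_1,\dots,Z_n$ be iid on $\mathcal Z\cup\{*\}$ with law $Q$ and empirical measure $Q_n$. Define $\Gamma_Q$ as above, with $(Q_n,Q)$ in place of $(\zeta_n,\mu)$. Let $Z_1',\dots,Z_n'$ be an independent copy. By Jensen's inequality, replacing $Q$ by the empirical measure of the copy can only increase $\mathbb E(\Gamma_Q-t)_+$.

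Exchanging $Z_i$ and $Z_i'$ changes the sign of $\psi(g(Z_i))-\psi(g(Z_i'))$ and leaves $\rho(g(Z_i))+\rho(g(Z_i'))$ fixed. Random exchanges therefore give
$$\mathbb E(\Gamma_Q-t)_+\le\frac1n\mathbb E(S+S'-nt)_+\le\frac2n\mathbb E(S-nt/2)_+ .$$
Here $S$ and $S'$ are the suprema of Lemma 3 for $(Z_i,\xi_i)$ and $(Z_i',-\xi_i)$. So $\Gamma_Q$ satisfies the asserted bound.

For $\mu_n$, take $Z_i=(Y_i,X_i)$ if $\delta_i=1$ and $Z_i=*$ otherwise.

For $\nu_n$, note that the $i$-th summand of $n\nu_n$ is a measure of mass at most $e^M$. Given the data, draw the $Z_i$ independently, each from $e^{-M}$ times its summand, with the remaining mass at $*$. On $\mathcal Z$ we then have $Q=e^{-M}\mu$ and $\mathbb E[Q_n\mid\text{data}]=e^{-M}\nu_n$. Hence
$$\Gamma(\nu_n,\psi)\le e^M\,\mathbb E[\Gamma_Q\mid\text{data}],$$
and Jensen's inequality finishes the proof. □

### 3.3 Proof of Proposition 10

The function $\rho$ is 2-Lipschitz. Let $\Gamma$ be the maximum of $0$ and the four variables
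$$\Gamma(\mu_n,\mathrm{id}),\quad\Gamma(\nu_n,-\mathrm{id}),\quad\Gamma(\mu_n,\rho),\quad\Gamma(\nu_n,-\rho).$$
It also satisfies the bound of Lemma 4. Fix $\alpha$ and write $R=R(\alpha)$. The last two variables give
$$\mu_n\rho(g)\le\tfrac{13}{12}R+\tfrac{25}{24}\Gamma,\qquad\nu_n\rho(g)\ge\tfrac{12}{13}R-\Gamma .$$
Using Lemma 1b) and the first two variables,
$$\begin{aligned}
\ell_n(\alpha)&=(\mu_n-\nu_n)g-\nu_nG(g)\\
&\le\kappa\big(2R+\mu_n\rho(g)\big)-\big(\tfrac13-\kappa\big)\nu_n\rho(g)+2\Gamma\\
&\le\Big(\tfrac{37}{300}-\tfrac{22}{75}\cdot\tfrac{12}{13}\Big)R+3\Gamma\ \le\ -\tfrac17R+3\Gamma .
\end{aligned}$$
Thus $\Delta_n\le3\Gamma$. □

## 4 A class that attains the bound

### 4.1 Hyperplanes over a finite field

The next lemma is the classical inversion of the Radon transform over a finite field. The same orthogonality underlies eigenvalue bounds in discrepancy theory, where the exponent $\frac12-\frac1{2d}$ is well known [Mat].

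**Lemma 5**
*Let $q$ be prime and $N=q^d$. The space $\mathbb F_q^d$ has at most $2N$ affine hyperplanes $h$. Every $\varphi:\mathbb F_q^d\to\mathbb R$ can be written as $\varphi=\sum_hc_h1_h$ with*
$$\sum_h|c_h|\le3N^{1/p}\max|\varphi|.$$

**Proof** There are $q(q^d-1)/(q-1)\le2N$ hyperplanes. Each point lies on $(q^d-1)/(q-1)$ of them, and each pair of distinct points on $(q^{d-1}-1)/(q-1)$. These two numbers differ by $q^{d-1}$.

Let $\bar\varphi$ be the mean of $\varphi$, let $\varphi_0=\varphi-\bar\varphi$, and put $c'_h=q^{1-d}\sum_{v\in h}\varphi_0(v)$. The counts above give $\sum_{h\ni v}c_h'=\varphi_0(v)$. Hence
$$\sum_hc_h'^2=q^{1-d}\sum_v\varphi_0(v)^2\le q\max|\varphi|^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_h|c_h'|\le\sqrt{2Nq}\,\max|\varphi|=\sqrt2\,N^{1/p}\max|\varphi|.$$
The constant $\bar\varphi$ is represented by $q\le N^{1/p}$ parallel hyperplanes, each with coefficient $\bar\varphi$. □

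### 4.2 Construction of the class

Take the distribution of Theorem 6, so that $\mu(dt,dx)=e^{-t}dt\,dx$. A *box* is a product of nondegenerate intervals that are closed on the left and open on the right, except that the endpoint $1$ is included.

We start with the constant function $1/2$ and add functions in stages $j=1,2,\dots$. At the beginning of stage $j$ we are given:

- a finite partition $\Pi_j$ of $\mathcal Z$ into boxes of diameter at most $1/j$, such that all functions chosen so far are constant on each box;
- a number $u_j\in(0,1)$ such that $[0,u_j)^{k+1}$ lies in a single box $U_j\in\Pi_j$;
- a number $\varepsilon_j>0$, where $\varepsilon_1=1/2$.

*Step 1: small functions.* If $A_1,\dots,A_r$ are the boxes of $\Pi_j$, add the functions
$$2^{-l}\varepsilon_j(1+1_{A_l}),\qquad l=1,\dots,r.$$
The functions chosen so far now span all step functions on $\Pi_j$. So there is $J_j\in\mathbb N$ such that every such step function bounded by $1$ is a combination of at most $J_j$ chosen functions with weights in $[-1,1]$. Repetitions are allowed.

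*Step 2: hyperplane functions.* For large $n\in I$ put $K'=\min\{K_n,n^{1/\gamma}\}$. By Bertrand's postulate there is a prime $q$ with
$$2^{-d}K'/8\le N:=q^d\le K'/8 .$$
Set
$$H=\frac{\beta_nK'}{96\,N^{1/p}},\qquad\tau=n^{-1/10}.$$
As $n\to\infty$ we have $N\to\infty$. For large $n$, also $N\le n^{4/5}$ and $H\ge N^{1/4}/12$.

Choose disjoint boxes $S_v\subset[u_j/2,u_j)^k$, $v\in\mathbb F_q^d$, each of volume $1/(n\tau)$. This is possible for large $n$, since their total volume is at most $n^{-1/10}$. The sets $W_v=[0,\tau)\times S_v$ are called *cells*. For large $n$ they lie in $U_j$, and their common measure $w=\mu(W_v)$ satisfies
$$nw=(1-e^{-\tau})/\tau\in[1/2,1],\qquad nw\to1 .$$

Let $\Pi_j^+$ arise from $\Pi_j$ by splitting $U_j$ into the cells and their complement in $U_j$. For $A\in\Pi_j^+$ let $D_A=n\mu_n(A)$ be the number of observed failures in $A$, and let $V_A=n\nu_n(A)$ be the total time at risk in $A$. Call a cell $A$ *empty* if $D_A=0$. Consider the following events.

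- (E1) $V_A>0$ and $e^{-1}\le D_A/V_A\le e$ for every $A\in\Pi_j^+$ that is not a cell.
- (E2) $1/2\le V_A\le2$ for every cell $A$, and the cells contain at most $2N$ failures in total.
- (E3) At least $N/4$ cells are empty.

Each of them has probability tending to $1$ as $n\to\infty$, for the following reasons.

For (E1), the number of sets concerned is fixed. The variables $D_A/n$ and $V_A/n$ have variance at most $1/n$ and mean $\mu(A)$, which stays bounded away from $0$.

For (E2), each $V_A$ is a sum of independent variables in $[0,\tau]$ with total mean $nw\to1$. By Bernstein's inequality it leaves $[1/2,2]$ with probability at most $2e^{-c/\tau}$, where $c>0$ is absolute, and there are at most $n$ cells. The total number of failures in the cells has mean and variance at most $N$.

For (E3), a cell is empty with probability $(1-w)^n\to e^{-1}$. These events are pairwise negatively correlated, because $(1-2w)^n\le(1-w)^{2n}$. Chebyshev's inequality applies.

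Now fix $n=n_j\in I$, with $n_j>n_{j-1}$ and $n_0:=1$, so large that the statements above hold, that (E1)–(E3) hold jointly with probability at least $1-2^{-j}$, and that
$$\beta_n\ge1,\qquad K'\ge4J_j,\qquad H\ge\max\{8,\log(4N)\},\qquad n_{j-1}n_j^{-1/10}\le2^{-j}.\tag{4}$$
For every affine hyperplane $h\subset\mathbb F_q^d$ add the function
$$f_h=\tfrac12+\tfrac12\sum_{v\in h}1_{W_v}.$$

*Step 3: preparing the next stage.* With $B=\beta_nK_n$, choose $0<\varepsilon_{j+1}\le2^{-r}\varepsilon_j$ such that
$$n(1+e^B)B\,\varepsilon_{j+1}\le e^{-H}.\tag{5}$$
Let $\Pi_{j+1}$ be a partition into boxes of diameter at most $1/(j+1)$ that refines $\Pi_j^+$. Choose an admissible $u_{j+1}\le u_j/2$.

Let $\mathcal F_0$ be the class of all functions chosen in this way.

**Lemma 6**
*$\mathcal F_0$ has dimension at most $d$ and satisfies Condition 3.*

**Proof** The functions take values in $[0,1]$. Their span contains all step functions on each $\Pi_j$, which gives the approximation property.

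The small functions are at most $1/2$ and are linearly ordered pointwise. All other functions take values in $\{1/2,1\}$. Cells of different stages are disjoint, because the sets $[u_j/2,u_j)^k$ are. Suppose that the points $(z_i,t_i)$, $i=1,\dots,d+1$, are shattered.

Assume first that some $t_i$, say $t_1$, is less than $1/2$. Only small functions can exclude the first point from their subgraph. Being linearly ordered, they cannot shatter the second and third points. This is a contradiction.

So all $t_i\ge1/2$. A function whose subgraph contains all the points must be some $f_h$. Therefore $t_i<1$ and $z_i\in W_{v_i}$ with $v_1,\dots,v_{d+1}\in h$, all in a single stage. Since $h$ has affine dimension $d-1$, one of the $v_i$ lies in the affine span of the others. Every subgraph containing the other $d$ points then contains this point too, again a contradiction. □

### 4.3 Proof of Theorem 6

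a) Each $X_i$ lies in at most one of the sets $[u_j/2,u_j)^k$. So on $\mathcal T\times\{X_1,\dots,X_n\}$ all but finitely many hyperplane functions equal $1/2$. The small functions converge uniformly to $0$. Hence the restrictions of the functions $cf$, with $|c|\le\beta_n$ and $f\in\mathcal F_0$, form a compact set in the supremum norm. So do their $K_n$-fold sums, on which $L_n$ is continuous.

b) Fix $j$, let $n=n_j$, and use the notation of stage $j$. Let $S^{>}\subset\mathcal X$ be the union of the boxes $S_v$ of all later stages. By (4), the probability that one of $X_1,\dots,X_n$ lies in $S^{>}$ is at most
$$n_j\sum_{l>j}n_l^{-1/10}\le2^{-j}.$$
By the Borel–Cantelli lemma, almost surely for all large $j$ no $X_i$ with $i\le n$ lies in $S^>$ and (E1)–(E3) hold. We argue on this event.

For a step function $\alpha$ on $\Pi_j^+$ with values $\alpha_A$,
$$L_n(\alpha)=\sum_{A\in\Pi_j^+}\big(D_A\alpha_A-V_Ae^{\alpha_A}\big).\tag{6}$$
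If $D_A>0$, the corresponding summand is maximal at $\log(D_A/V_A)$. Let $\alpha^*$ take this value whenever $D_A>0$, and the value $-H$ on the empty cells.

*The function $\alpha^*$ belongs to the sieve.* By (E1), (E2) and (4),
$$\alpha^*=\alpha^{\circ}+\sum_v\varphi(v)1_{W_v},$$
where $\alpha^\circ$ is a step function on $\Pi_j$ bounded by $1$, and $|\varphi|\le H+1\le2H$. With the coefficients of Lemma 5,
$$\sum_v\varphi(v)1_{W_v}=\sum_h2c_hf_h-\Big(2\sum_hc_h\Big)\cdot\tfrac12 .$$
This combination has at most $2N+1\le K'/4+1$ terms. The sum of its absolute weights is at most $24N^{1/p}H=\beta_nK'/4$.

A term with weight $c$ can be split into at most $1+|c|/\beta_n$ terms with weights bounded by $\beta_n$. This yields at most $K'/2+1$ terms. The function $\alpha^\circ$ needs at most $J_j\le K'/4$ more. Since $K'\ge4$, the total is at most $K'\le K_n$. Thus $\alpha^*\in\mathcal F(\beta_n,K_n)$.

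*Every maximizer is strongly negative on the empty cells, on average.* Let $\hat\alpha_n$ be a maximizer. In a representation of $\hat\alpha_n$, delete the small functions of later stages and replace the hyperplane functions of later stages by $1/2$. The result $\tilde\alpha$ is a step function on $\Pi_j^+$. Both $\hat\alpha_n$ and $\tilde\alpha$ are bounded by $B$, and
$$|\hat\alpha_n-\tilde\alpha|\le B\varepsilon_{j+1}\le1\quad\text{on }\mathcal T\times(\mathcal X\setminus S^>).$$
This set contains the cells of stage $j$ and all points at which $L_n$ evaluates its argument. By (5),
$$L_n(\tilde\alpha)\ge L_n(\hat\alpha_n)-e^{-H}\ge L_n(\alpha^*)-e^{-H}.$$

Let $\mathcal W$ be the set of empty cells. The function $\alpha^*$ maximizes every summand of (6) that does not belong to $\mathcal W$. It follows that
$$\sum_{A\in\mathcal W}V_Ae^{\tilde\alpha_A}\le e^{-H}\Big(1+\sum_{A\in\mathcal W}V_A\Big).$$
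By (E2), the average of $e^{\tilde\alpha_A}$ over $\mathcal W$ is at most $6e^{-H}$. By Jensen's inequality, the average of $\tilde\alpha_A$ is at most $2-H$.

On a cell $A$ we have $\rho(\hat\alpha_n)\ge-\hat\alpha_n-1\ge-\tilde\alpha_A-2$. Using (E3) and $H\ge8$, we conclude that
$$R(\hat\alpha_n)\ge w\,|\mathcal W|\,(H-4)\ge\frac{NH}{16n}=\frac{\beta_nK'N^{1-1/p}}{1536\,n}\ge c(d)\,\frac{\beta_nK'^{\,\gamma}}{n}.$$
Since $K'^{\,\gamma}=\min\{K_n^\gamma,n\}$, this and Lemma 1c) prove the theorem. □
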